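# Online Weakly DR-Submodular Optimization When Returns Diminish Only on the Action Set

Claude

*Autonomous unpublished manuscript*

**Abstract:** For the sum of a monotone $\rho$-weakly diminishing-returns (DR) submodular function and a monotone concave function, the usual proofs of the ratio $1-\mathrm e^{-\rho}$ use the utility at points outside the action set. We ask whether this ratio survives when the hypotheses hold only on the action set. For the nonnegative part of an $\ell_p$ ball intersected with a box, under a linear budget, it survives exactly when $p\geqslant2$. For $p\geqslant2$, we give an offline method whose query complexity is polynomial in the inverse accuracy, and an online method with dimension-free sub-linear regret under a stochastic cumulative constraint. For every $1\leqslant p<2$, coming within some fixed constant of the ratio takes exponentially many queries.

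**Key words:** online maximization; weakly DR-submodular; $\ell_p$ ball; regret; query complexity

## 1 Introduction

An online learner chooses an action $x_t\in\mathcal X$ and only afterwards sees the utility $U_t:\mathcal X\to\mathbb R_+$. When the utilities are not concave, its total reward is compared with a fraction $r$ of the reward of the best fixed action. The first task is to find the largest $r$ for which the difference, called the $r$-regret, can be made sub-linear.

For monotone DR-submodular utilities and $0\in\mathcal X$, the ratio $1-1/\mathrm e$ is attained offline [1] and online [2]. For $\rho$-weakly DR-submodular utilities it becomes $1-\mathrm e^{-\rho}$ [3, 4], which is optimal [5, 6]. A concave summand is added in Ref. [7], and a stochastic budget in Ref. [8]. Feng et al. [9] combine these features in one model.

In the model of Ref. [9], the utility is defined on a convex set $\mathcal X$, and monotonicity and diminishing returns are required only there. This is natural when a utility is fitted only over its operating range. Even a DR-submodular quadratic is in general monotone only on a polyhedron. However, Step 1 in the proof of Lemma 1 of Ref. [9] uses the standard inequality

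$$f(y)\leqslant f(x\vee y),$$

and the coordinatewise maximum $x\vee y$ need not belong to $\mathcal X$. The issue does not arise when the hypotheses hold on a whole box, as is usually assumed. In particular, Ref. [6] restricts the queries to feasible points but keeps the hypotheses on the cube.

The closest work without a box that we know concerns multilinear extensions of $k$-submodular functions, which live on a product of simplices. There the ratio is $1/2$ [10], which is asymptotically optimal for the discrete problem [11]. One might therefore expect $1-\mathrm e^{-\rho}$ to be lost as soon as the utilities cannot be extended to a box.

In this work, we show that the answer depends on the shape of $\mathcal X$, with a sharp threshold.

- On $\ell_p$ balls with $p\geqslant2$, and on a wider class that includes axis-parallel ellipsoids, the ratio $1-\mathrm e^{-\rho}$ is attained offline and online (Theorems 1 and 2). This holds although the utilities need not extend to a box and the Frank-Wolfe method can fall short (Example 1).
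- On $\ell_p$ balls with $p<2$, intersected with a box, the best ratio obtainable with sub-exponentially many queries is strictly smaller (Theorem 3). Consequently, the guarantees of Ref. [9] need a hypothesis beyond its Assumption 1.

The positive result keeps the iterate at minimum norm among the remaining candidates for the optimum. This leaves room inside $\mathcal X$ for a substitute for $x\vee y$. The loss caused by the substitute is recovered by collecting gradients along learned curves from $0$ to $x$.

Several ingredients are borrowed. The weights $\mathrm e^{\rho(s-1)}$ come from boosting [3], and a moving comparator appears in Ref. [10]. Minimum-norm cutting goes back to Haugazeau [12], and experts indexed by their update times to Ben-David et al. [13]. The lower bound uses the hidden-set method of Refs. [5, 6, 14], with smoothing by averaging as in Ref. [6].

## 2 Preliminary

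We write $[T]=\{1,\dots,T\}$. The order $\preceq$, the maximum $\vee$, and the positive part $[\cdot]_+$ act coordinatewise. The Euclidean norm is $\|\cdot\|$, and $\mathcal P_S$ is the projection onto $S$.

Let $f$ be continuously differentiable on a convex set $\mathcal X$. It is *monotone on $\mathcal X$* if $\nabla f\succeq0$ there. For $\rho\in(0,1]$, it is *$\rho$-weakly DR-submodular on $\mathcal X$* if $\nabla f(u)\succeq\rho\nabla f(z)$ for all $u\preceq z$ in $\mathcal X$. For such $u$ and $z$, integration along the segment gives

$$\rho\,(f(z)-f(u))\leqslant\langle\nabla f(u),z-u\rangle.\tag{1}$$

We use three standard facts.

**(F1)** Projected online gradient ascent on a closed convex set of diameter at most $\Delta$, with $M$ linear rewards of norm at most $C$ and stepsize $\Delta/(C\sqrt M)$, has regret at most $C\Delta\sqrt M$ [15].

**(F2)** If the rewards of $N$ experts lie, in each round, in an interval of length $R$, then exponential weights has expected regret at most $R\sqrt{(T/2)\ln N}$ over $T$ rounds [16].

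**(F3)** The mean of $k$ numbers drawn without replacement from a list in $[0,1]$ exceeds its expectation by $\varepsilon$ or more with probability at most $\mathrm e^{-2k\varepsilon^2}$ [17].

## 3 Problem Model

At round $t\in[T]$, the learner plays $x_t\in\mathcal X$. It then observes a cost vector $c_t$ and may query values and gradients of $U_t$ at points of $\mathcal X$. The total budget is $B=bT$ with $b>0$. Throughout, $\alpha:=1-\mathrm e^{-\rho}$.

**Assumption 1** (1) The set $\mathcal X\subseteq\mathbb R^n_+$ is compact and convex, contains $0$, and satisfies $\|x\|\leqslant D$ for all $x\in\mathcal X$.

(2) The utilities $U_t=f_t+\theta_t\geqslant0$ are fixed in advance. On $\mathcal X$, both summands are continuously differentiable and monotone, $f_t$ is $\rho$-weakly DR-submodular, and $\theta_t$ is concave. Moreover, $\|\nabla U_t\|\leqslant C$ and $\nabla U_t$ is $L$-Lipschitz. The learner knows $\rho$, $C$, and $D$.

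(3) The vectors $c_t$ are nonnegative, bounded, and i.i.d., with unknown mean $c$ and covariance matrix $\boldsymbol N$.

In particular, $U_t(x)-U_t(0)\in[0,CD]$ on $\mathcal X$.

**Definition 1** Let $\tilde{\mathcal X}=\{x\in\mathcal X:\langle c,x\rangle\leqslant b\}$. The $r$-regret and the constraint violation are

$$\mathcal R_T^r=r\max_{y\in\tilde{\mathcal X}}\sum_{t=1}^TU_t(y)-\sum_{t=1}^TU_t(x_t),\qquad \mathcal C_T=\sum_{t=1}^T\langle c,x_t\rangle-B.$$

Our algorithms need the following condition on the action set.

**Assumption 2** For some $\bar x\in\mathbb R^n_+$,

$$\mathcal X=\{x:0\preceq x\preceq\bar x,\ \Psi(x)\leqslant1\},\qquad\Psi(x)=\sum_{i=1}^n\Phi_i(x_i^2),$$

where each $\Phi_i:\mathbb R_+\to\mathbb R_+$ is convex and continuously differentiable, with $\Phi_i(0)=0$.

Each $\Phi_i$ is then nondecreasing, so $\Psi$ is convex and $\mathcal X$ is down-closed. We call $\{x\in[0,R_0]^n:\|x\|_p\leqslant R_1\}$ a *capped $\ell_p$ ball*, where the cap $R_0$ may be inactive. For $p\geqslant2$, such a set satisfies Assumption 2.

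The next example shows that Assumption 2 does not reduce the problem to the usual one.

**Example 1** Let $\mathcal X=\{x\in\mathbb R^2_+:\|x\|\leqslant1\}$, $P(s)=\mathrm e^{-s-s^3/6}$, and $f(x)=\int_0^{x_2}P(s)\,\mathrm ds+x_1P(x_2)$. Then

$$\nabla f(x)=P(x_2)\,\big(1,\ 1-x_1(1+x_2^2/2)\big).$$

Since $x_1\leqslant1-x_2^2/2$ on $\mathcal X$, both entries are nonnegative and nonincreasing. Thus $f$ is monotone and DR-submodular on $\mathcal X$. An extension to $[0,1]^2$ with these properties would give the contradiction

$$1=f(1,0)\leqslant f(1,\tfrac12)\leqslant f(0,\tfrac12)+\partial_1f(0,\tfrac12)=1-\tfrac12\int_0^{1/2}s^2P(s)\,\mathrm ds.$$

Under the budget $x_1+x_2\leqslant1$, the continuous Frank-Wolfe method may follow the axis $x_1=0$, where the partial derivatives are equal. It then ends with $f(0,1)<(1-1/\mathrm e)f(1,0)$.

## 4 Proposed Algorithm

Fix an integer accuracy parameter $m\geqslant1$. For $s\in[0,1]$, put

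$$\omega(s)=\mathrm e^{\rho(s-1)},\qquad\sigma(s)=\sqrt{2s-s^2}.$$

For $x\in\mathcal X$, let $\mathcal V(x)$ be the set of measurable velocities $v:[0,1]\to\mathbb R^n$ such that

$$0\preceq v(s)\preceq3x,\qquad sx\preceq u_v(s):=\int_0^sv\preceq\sigma(s)x,\qquad\forall s\in[0,1].\tag{2}$$

Each curve $u_v$ runs from $0$ to $x$ inside $\mathcal X$. Let $\mathcal V_m(x)$ consist of those $v\in\mathcal V(x)$ that are constant on each of the $m$ equal cells of $[0,1]$. Since $\sigma$ is concave, the bounds on $u_v$ need only be checked at the grid points. Hence $\mathcal V_m(x)$ is a polytope. We give it the $L^2$ inner product, in which its diameter is at most $3D$.

---

**Algorithm 1** The direction $\mathrm{Dir}(U,x)$

Initialize $v_1\equiv x$.

**for** $j=1$ to $m^2$ **do**

- Set $g_j(s)=\omega(s_-)\nabla U(u_{v_j}(s_-))$ for $s\in[0,1)$, where $s_-=\lfloor ms\rfloor/m$.
- Set $v_{j+1}=\mathcal P_{\mathcal V_m(x)}\big(v_j+\frac{3D}{Cm}g_j\big)$.

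**Output:** $G=m^{-2}\sum_{j=1}^{m^2}\int_0^1g_j(s)\,\mathrm ds$.

---

Algorithm 1 makes $m^3$ gradient queries, and $\|G\|\leqslant C$. For a nonempty closed convex set $V\subseteq\mathcal X$, define

$$\Psi_m(x)=\Psi(x)+\frac{\|x\|^2}{mD^2},\qquad x(V)=\arg\min_{x\in V}\Psi_m(x),$$

$$\mathrm{Cut}(V,G)=\{z\in V:\langle G,z-x(V)\rangle\geqslant CD/m\}.$$

If the last set is empty, we let $\mathrm{Cut}(V,G)=V$ instead. All projections and minimizations here are convex programs, which we assume are solved exactly.

For a single utility, we simply repeat the cut. Online, the learner cannot tell which cuts retain the best action in hindsight, so it hedges over the possible choices.

---

**Algorithm 2** Online minimum-norm algorithm

**Input:** $\mathcal X$, $b$, and integers $m$ and $T\geqslant m^4$.

1. Play $0$ for the first $T_0=\lceil T/m\rceil$ rounds. Let $\tilde c$ be the average observed cost, and set $\mathcal K=\{x\in\mathcal X:\langle\tilde c,x\rangle\leqslant b\}$.
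2. Divide the other rounds into at most $m^4$ consecutive blocks, each of length at most $2T/m^4$. For every $I\subseteq[m^4]$, create an expert with $V_I=\mathcal K$.
3. In each round $t$, expert $I$ proposes $x(V_I)$. Play a proposal drawn by exponential weights. Then compute $U_t(x(V_I))$ and $\mathrm{Dir}(U_t,x(V_I))$ for every $I$.
4. At the end of block $j$, for every $I$ containing $j$, replace $V_I$ by $\mathrm{Cut}(V_I,G_I)$, where $G_I$ is the average of that expert's directions over the block.

---

## 5 Performance Analysis

Assumptions 1 and 2 are in force up to and including Theorem 2. For $x,y\in\mathcal X$, we say that $x$ is *safe for* $y$ if

$$\Psi(y)+[\langle\nabla\Psi(x),x-y\rangle]_+\leqslant1.\tag{3}$$

**Lemma 1** Suppose that $x$ is safe for $y$. There exists $v^*\in\mathcal V(x)$, depending only on $x$ and $y$, such that for every utility $U=f+\theta$ and every $v\in\mathcal V(x)$,

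$$\alpha U(y)-U(x)\leqslant\int_0^1\omega(s)\big\langle\nabla U(u_v(s)),\ y-x+v^*(s)-v(s)\big\rangle\,\mathrm ds.\tag{4}$$

**Proof** Write $u=u_v$, and define the moving comparator

$$z(s)=u(s)\vee(y-sx).$$

We proceed in three steps.

**Step 1:** We show that $z(s)\in\mathcal X$.

Clearly $0\preceq z(s)\preceq x\vee y\preceq\bar x$. Fix $s$ and one coordinate, and omit the index. By Formula (2),

$$z^2\leqslant\sigma(s)^2x^2+(y-sx)^2=y^2-2sx(y-x).\tag{5}$$

Let $\psi(x)=\Phi(x^2)$, so that $\psi'(x)=2x\Phi'(x^2)$. We claim that

$$\psi(z)\leqslant\psi(y)-s\psi'(x)(y-x).\tag{6}$$

There are three cases.

- If $y\leqslant x$, then also $z\leqslant x$. Hence $\psi(z)-\psi(y)\leqslant\Phi'(x^2)[z^2-y^2]_+$, and Formula (5) applies.
- If $x<y$ and $z\geqslant x$, then $x\leqslant z\leqslant y$. Hence $\psi(y)-\psi(z)\geqslant\Phi'(x^2)(y^2-z^2)$, and Formula (5) applies again.
- If $z<x<y$, then $\psi(y)-\psi(z)\geqslant\psi(y)-\psi(x)\geqslant\psi'(x)(y-x)\geqslant s\psi'(x)(y-x)$.

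Summing Formula (6) over the coordinates and using Formula (3), we obtain $\Psi(z(s))\leqslant1$.

**Step 2:** Let $\tau(s)=\mathrm e^{1-s}-1$ and $\chi(s)=[\tau(s)-s]_+$. Let $x^{[s]}$ be the vector with coordinates $x_i\mathbf 1\{y_i>2sx_i\}$, and put

$$w(s)=[y-sx]_++\chi(s)x^{[s]}.$$

We show that

$$\alpha U(y)-U(x)\leqslant\int_0^1\omega\,\langle\nabla U(u),w-v\rangle\,\mathrm ds.\tag{7}$$

Since $u\succeq sx$, we have $0\preceq z-u\preceq[y-2sx]_+$. Step 1 and Formula (1) give

$$\rho\,(f(z)-f(u))\leqslant\langle\nabla f(u),[y-2sx]_+\rangle.$$

The curve $z$ is Lipschitz. For almost every $s$, either $z_i'=v_i\geqslant0$, or $z_i'=-x_i$ and $y_i-sx_i\geqslant u_i\geqslant sx_i$. Thus $z'\succeq-x^{[s]}$ almost everywhere. Monotonicity and weak DR-submodularity then yield

$$\frac{\mathrm d}{\mathrm ds}f(z)\geqslant-\langle\nabla f(z),x^{[s]}\rangle\geqslant-\frac1\rho\langle\nabla f(u),x^{[s]}\rangle.$$

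Note that

$$\frac{1-\omega}{\rho\omega}=\frac{\mathrm e^{\rho(1-s)}-1}{\rho}\leqslant\tau,\qquad[y-2sx]_++\tau x^{[s]}\preceq w.$$

Together with $\omega'=\rho\omega$, these bounds imply

$$\begin{aligned}\frac{\mathrm d}{\mathrm ds}\big[\omega f(u)+(1-\omega)f(z)\big]&=\omega\langle\nabla f(u),v\rangle-\rho\omega(f(z)-f(u))+(1-\omega)\frac{\mathrm d}{\mathrm ds}f(z)\\&\geqslant\omega\langle\nabla f(u),v-w\rangle.\end{aligned}$$

For the concave summand, $\rho(\theta(y)-\theta(u))\leqslant\rho\langle\nabla\theta(u),y-u\rangle\leqslant\langle\nabla\theta(u),w\rangle$. Hence

$$\frac{\mathrm d}{\mathrm ds}\big[\omega\theta(u)+(1-\omega)\theta(y)\big]\geqslant\omega\langle\nabla\theta(u),v-w\rangle.$$

The two bracketed expressions sum to $U(x)$ at $s=1$, and to $\mathrm e^{-\rho}U(0)+\alpha U(y)$ at $s=0$. As $U(0)\geqslant0$, integration proves Formula (7).

**Step 3:** We construct $v^*\in\mathcal V(x)$ with $w\preceq y-x+v^*$ almost everywhere. Since $\nabla U\succeq0$, this turns Formula (7) into Formula (4).

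The coordinates can be treated separately. If $x_i=0$, take $v_i^*=0$. Otherwise, scale so that $x_i=1$, and write $y$ for $y_i$. The function to be dominated is

$$\nu(s)=1-\min\{s,y\}+\chi(s)\mathbf 1\{2s<y\}.$$

It is nonincreasing and takes values in $[0,\mathrm e]$. Put $J(s)=\int_0^s\nu$ and $A(s)=\int_0^s\chi$. Convexity gives $\tau(s)\leqslant(\mathrm e-1)(1-s)$ and $\mathrm e^{1-s}\geqslant\sqrt{\mathrm e}\,(3/2-s)$. Therefore

$$A(s)\leqslant\frac{\mathrm e-1}{2}\sigma(s)^2,\qquad A(1)=\max_{s\in[0,1]}\Big(\mathrm e-\mathrm e^{1-s}-s-\frac{s^2}2\Big)\leqslant\frac{3\mathrm e-5\sqrt{\mathrm e}+1}{2}<0.46.\tag{8}$$

We first check that $J(1)\leqslant1$. If $y\geqslant0.8$, then $\int_0^1\min\{s,y\}\,\mathrm ds\geqslant0.48>A(1)$. If $y<0.8$, we use $\chi(s)\leqslant\mathrm e-1-\mathrm es$ on $[0,0.4]$ to get

$$J(1)-1=-y+\frac{y^2}2+A\Big(\frac y2\Big)\leqslant y\Big(\frac{4-\mathrm e}8y-\frac{3-\mathrm e}2\Big)\leqslant0.$$

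We next check that $J(s)\leqslant\sigma(s)$. If $s>y$, then $\nu=1-y\geqslant1-s$ on $[s,1]$, so

$$J(s)\leqslant1-(1-s)^2=\sigma(s)^2\leqslant\sigma(s).$$

If $s\leqslant y$, then $J(s)\leqslant\sigma^2/2+A(s)$, where $\sigma=\sigma(s)$. For $\sigma\leqslant0.73$, Formula (8) bounds this by $\mathrm e\sigma^2/2\leqslant\sigma$. For $\sigma\geqslant0.73$, we have $\sigma-\sigma^2/2>0.46>A(s)$.

Let $v_i^*$ be the derivative of $\max\{J(s),s\}$. This maximum lies between $s$ and $\sigma(s)$, and $v_i^*\in\{\nu,1\}$ almost everywhere, so Formula (2) holds. Where $J(s)>s$, we have $v_i^*=\nu$. Where $J(s)\leqslant s$ and $s>0$, we have $\nu(s)\leqslant J(s)/s\leqslant1$. Hence $v_i^*\geqslant\nu$ almost everywhere. □

**Lemma 2** If $x$ is safe for $y$ and $G=\mathrm{Dir}(U,x)$, then

$$\alpha U(y)-U(x)\leqslant\langle G,y-x\rangle+\frac{8CD+15LD^2}{m}.$$

**Proof** Let $\bar v$ be obtained by averaging $v^*$ over each cell. The curve $u_{\bar v}$ interpolates $u_{v^*}$ linearly between grid points, so $\bar v\in\mathcal V_m(x)$.

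The map $s\mapsto\omega(s)\nabla U(u_{v_j}(s))$ is $(C+3LD)$-Lipschitz, and $\|y-x+v^*(s)-v_j(s)\|\leqslant5D$. Since $g_j$ is constant on cells, Lemma 1 gives

$$\alpha U(y)-U(x)\leqslant\int_0^1\langle g_j,y-x\rangle+\int_0^1\langle g_j,\bar v-v_j\rangle+\frac{5D(C+3LD)}m.$$

Average over $j\in[m^2]$. By (F1), the second integral averages to at most $3CD/m$. □

From now on, let $\Gamma=9CD+15LD^2$.

**Lemma 3** Let $V\subseteq\mathcal X$ be closed and convex, and let $y\in V$ satisfy $\Psi(y)\leqslant1-1/m$. Let $U$ be the average of finitely many utilities $U_t$, and let $G$ be the average of the vectors $\mathrm{Dir}(U_t,x(V))$. Suppose that

$$\alpha U(y)-U(x(V))>\Gamma/m.\tag{9}$$

Then $V'=\mathrm{Cut}(V,G)$ contains $y$, and

$$\Psi_m(x(V))+m^{-3}\leqslant\Psi_m(x(V'))\leqslant1.$$

**Proof** Write $x=x(V)$. The optimality condition $\langle\nabla\Psi_m(x),y-x\rangle\geqslant0$ gives

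$$\langle\nabla\Psi(x),x-y\rangle\leqslant\frac{2\langle x,y-x\rangle}{mD^2}\leqslant\frac{\|y\|^2}{2mD^2}\leqslant\frac1m.$$

Thus $x$ is safe for $y$. Averaging Lemma 2 over the utilities and using Formula (9), we get $\langle G,y-x\rangle>CD/m$. Hence $y\in V'$.

Let $x'=x(V')$. Then $\Psi_m(x')\leqslant\Psi_m(y)\leqslant1$. Since $\|G\|\leqslant C$, the cut forces $\|x'-x\|\geqslant D/m$. Strong convexity and the optimality of $x$ on $V$ give

$$\Psi_m(x')-\Psi_m(x)\geqslant\frac{\|x'-x\|^2}{mD^2}\geqslant m^{-3}.\qquad\square$$

**Theorem 1** Let $U$ be a utility, and let $\mathcal K\subseteq\mathcal X$ be any closed convex set containing $0$. With $m^6$ gradient queries and $m^3+1$ value queries, all in $\mathcal X$, one finds $x\in\mathcal K$ such that

$$U(x)\geqslant(1-\mathrm e^{-\rho})\max_{y\in\mathcal K}U(y)-\frac{10CD+15LD^2}{m}.$$

**Proof** Set $V_0=\mathcal K$ and $V_{j+1}=\mathrm{Cut}(V_j,\mathrm{Dir}(U,x(V_j)))$. Return the best of $x(V_0),\dots,x(V_{m^3})$.

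Let $y^*$ be optimal, and put $y=(1-1/m)y^*\in\mathcal K$. By convexity, $\Psi(y)\leqslant1-1/m$. If Formula (9) held at all $m^3+1$ points, Lemma 3 would give $(m^3+1)m^{-3}\leqslant1$. So it fails at one of them. Finally, $U(y)\geqslant U(y^*)-CD/m$. □

**Theorem 2** Algorithm 2 makes at most $2^{m^4}(m^3+1)$ queries per round, and

$$\mathbb E[\mathcal R_T^\alpha]\leqslant(14CD+15LD^2)\frac Tm+CDm^2\sqrt T+\frac{CD^2}b\sqrt{mT\,\mathrm{Tr}(\boldsymbol N)},$$

$$\mathbb E[\mathcal C_T]\leqslant D\sqrt{mT\,\mathrm{Tr}(\boldsymbol N)}-\frac Bm.$$

The choice $m=\lfloor(\log_2T)^{1/4}\rfloor$ gives regret $O(T/(\log T)^{1/4})$ with $O(T\log T)$ queries per round. With unrestricted queries, $m=\lfloor T^{1/6}\rfloor$ gives regret $O(T^{5/6})$. In both cases, $\mathbb E[\mathcal C_T]\leqslant0$ for large $T$.

**Proof** Let $\varepsilon=D\|\tilde c-c\|$. Since $\mathbb E\|\tilde c-c\|^2=\mathrm{Tr}(\boldsymbol N)/T_0$, we have

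$$\mathbb E[\varepsilon]\leqslant D\sqrt{m\,\mathrm{Tr}(\boldsymbol N)/T}.$$

Every $x\in\mathcal K$ satisfies $\langle c,x\rangle\leqslant b+\varepsilon$. Thus $\mathcal C_T\leqslant T\varepsilon-bT_0$, which proves the violation bound.

For the regret, condition on $\tilde c$. Let $y^*$ be the best fixed action in $\tilde{\mathcal X}$, and put

$$y=\Big(1-\frac1m\Big)\frac b{b+\varepsilon}\,y^*.$$

Then $y\in\mathcal K$ and $\Psi(y)\leqslant1-1/m$. Replacing $y^*$ by $y$ costs at most $CDT(1/m+\varepsilon/b)$.

The proposal of expert $I$ in block $j$ depends on $I$ only through $I\cap[j-1]$. We may therefore define $I$ inductively: include $j$ exactly when Formula (9) holds for the current set $V_I$ and the average utility of block $j$. By Lemma 3, $y$ stays in $V_I$ and $|I|\leqslant m^3$.

The blocks in $I$ and the initial phase together contain at most $4T/m$ rounds. Each such round contributes at most $CD$ to this expert's $\alpha$-regret against $y$. The other blocks contribute at most $\Gamma T/m$ in total. The proposals do not depend on the learner's random draws, so by (F2) the learner loses at most $CDm^2\sqrt T$ against this expert in expectation. Adding these terms and taking the expectation over $\tilde c$ completes the proof. □

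We now drop Assumption 2 and turn to the lower bound. The optimum will be hidden on about a fraction $q$ of the coordinates. Hiding it costs the adversary $O(q)$, while the shape of the $\ell_p$ ball lets the marginal returns decay faster by an amount of order $q^{p-1}$. The second effect dominates when $p<2$.

Fix $p\geqslant1$ and $0<q\leqslant\rho/6$ with $1/q$ an integer. Put $\lambda=q^{p-1}$. For $\ell\geqslant0$, define

$$\kappa(\ell)=1+q-\frac\lambda p\min\{\ell,1\}^p,\qquad\beta(\ell)=\frac{\rho-3q}{\kappa(\ell)},$$

$$P(\ell)=\exp\Big(-\int_0^\ell\beta\Big),\qquad h(\ell)=\rho\int_0^\ell P.$$

The function $\beta$ is positive, nondecreasing, and Lipschitz, and $h$ is increasing and concave. For $\xi,\zeta\geqslant0$ and $\delta\in[q,2q]$, set

$$a=[\xi-q\zeta-\delta]_+,\qquad\ell=\xi+\zeta-a=\min\{\xi+\zeta,\ (1+q)\zeta+\delta\},$$

$$F_\delta(\xi,\zeta)=h(\ell)+aP(\ell),\qquad F=\frac1q\int_q^{2q}F_\delta\,\mathrm d\delta.$$

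**Lemma 4** On $\Omega=\{(\xi,\zeta)\in\mathbb R^2_+:\xi^p+\lambda\zeta^p\leqslant1\}$, the following hold.

(1) $F$ is nonnegative, monotone, and $\rho$-weakly DR-submodular. Its gradient is Lipschitz, with entries at most $1$.

(2) $F\leqslant h(\xi+\zeta)+1$, and $F=h(\xi+\zeta)$ wherever $\xi-q\zeta<q$.

(3) $F(1,0)\geqslant1-4q$.

**Proof** (1) Fix $\delta$. We first show that, on $\Omega$,

$$a\beta(\ell)\leqslant\rho-3q.\tag{10}$$

We may assume $a>0$. Let $\zeta_1=\min\{\zeta,1\}$ and $\ell_1=\min\{\ell,1\}$, so that $\ell_1\leqslant\zeta_1+q+\delta$. The map $s\mapsto\lambda s^p/p$ is increasing and $1$-Lipschitz on $[0,1]$. Hence

$$\xi\leqslant(1-\lambda\zeta_1^p)^{1/p}\leqslant1-\frac\lambda p\zeta_1^p\leqslant1-\frac\lambda p\ell_1^p+q+\delta.$$

Thus $a\leqslant\xi-\delta\leqslant\kappa(\ell)$, which proves Formula (10).

Put

$$\rho_1=\rho-q(1-\rho)\in[\rho^2,\rho],\qquad\mu=\rho_1-(1+q)a\beta(\ell),\qquad Q=\mu P(\ell).$$

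Formula (10) gives $\mu\geqslant3q(1+q)-q\geqslant2q$. Off the line $\xi-q\zeta=\delta$, differentiation gives

$$\nabla F_\delta=\begin{cases}(\rho P(\ell),\ \rho P(\ell)),&a=0;\\(P(\ell),\ Q),&a>0.\end{cases}\tag{11}$$

In both cases,

$$\rho P(\ell)\leqslant\partial_\xi F_\delta\leqslant P(\ell),\qquad Q\leqslant\partial_\zeta F_\delta\leqslant Q/\rho.\tag{12}$$

The function $P(\ell)$ is nonincreasing in $(\xi,\zeta)$. We check that the Lipschitz function $Q$ is also nonincreasing on the down-closed set $\Omega$. Where $a=0$, it equals $\rho_1P(\xi+\zeta)$. Where $a>0$, increasing $\xi$ increases $a$ and leaves $\ell$ unchanged, while for almost every $\zeta$,

$$\partial_\zeta Q=-(1+q)P(\ell)\big[(\mu-q)\beta(\ell)+(1+q)a\beta'(\ell)\big]\leqslant0.$$

A given point lies on the exceptional line for at most one $\delta$, so dominated convergence shows that $\nabla F$ is the average of $\nabla F_\delta$. By Formula (12), each partial derivative of $F$ lies between $\rho\Theta$ and $\Theta$ for some nonnegative nonincreasing function $\Theta$. This proves monotonicity and $\rho$-weak DR-submodularity.

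Both expressions in Formula (11) have entries in $[0,1]$ and are Lipschitz on $\Omega$, uniformly in $\delta$. Two points use different expressions only for a set of $\delta$ of measure at most $|\Delta\xi|+q|\Delta\zeta|$. Hence $\nabla F$ is Lipschitz.

(2) We have $\ell\leqslant\xi+\zeta$ and $aP(\ell)\leqslant1$. If $\xi-q\zeta<q$, then $a=0$ for every $\delta$.

(3) On $[0,2q]$, we have $\kappa\geqslant1-q$, so $\beta\leqslant1$. Thus $F_\delta(1,0)\geqslant(1-\delta)P(\delta)\geqslant(1-\delta)^2\geqslant1-4q$. □

Define $r_p(\rho)=\inf_q h(1)/(1-4q)$, where $q$ ranges over the values allowed above.

**Theorem 3** Let $p\geqslant1$ and $\rho\in(0,1]$.

(1) We have $r_p(\rho)\leqslant1-\mathrm e^{-\rho}$, with strict inequality if $p<2$. Moreover, $r_1(\rho)\leqslant\rho/(1+\rho)$.

(2) For every $r>r_p(\rho)$, there exist $\eta>0$ and capped $\ell_p$ balls in infinitely many dimensions $n$ with the following property. For every $T$, every randomized learner whose queries and actions number at most $\mathrm e^{\eta n}$ in total has

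$$\mathbb E[\mathcal R_T^r]+\big[\mathbb E[\mathcal C_T]\big]_+\geqslant\eta T$$

on some instance satisfying Assumption 1. In this instance, $B=T$, the cost is deterministic and known, $\theta_t=0$, and the utility is the same in all rounds. The constants $C$, $D$, $L$, and $\|c\|$ are bounded independently of $n$ and $T$. The bound holds even if queries may precede the first action, so $T=1$ covers the offline problem.

**Proof** (1) From $1/\kappa\geqslant2-\kappa$ and $\rho-3q\geqslant\rho/2$, we get

$$\beta(\ell)\geqslant\rho-4q+\frac{\rho\lambda}{2p}\ell^p,\qquad\forall\ell\in[0,1].$$

Using $\mathrm e^{-s}\leqslant1-s/2$ on $[0,1]$, we obtain

$$h(1)\leqslant\mathrm e^{4q}(\alpha-\gamma q^{p-1}),\qquad\gamma=\frac{\rho^2}{4p(p+1)}\int_0^1\ell^{p+1}\mathrm e^{-\rho\ell}\,\mathrm d\ell>0.$$

Therefore $h(1)/(1-4q)\leqslant\alpha-\gamma q^{p-1}+O(q)$ as $q\to0$, which proves the first two claims. For $p=1$, we have $P(\ell)\to(1-\ell)^\rho$ on $[0,1)$, so $h(1)\to\rho/(1+\rho)$.

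(2) Choose $q$ such that $\eta_0:=r(1-4q)-h(1)>0$. For an integer $k$, let

$$n=k(1+1/q),\qquad\mathcal X=\Big\{x\in[0,1]^n:\sum_ix_i^p\leqslant k\Big\},\qquad c=\mathbf 1/k.$$

For $S\subseteq[n]$ with $|S|=k$, define

$$f_S(x)=F(\xi,\zeta),\qquad\xi=\frac1k\sum_{i\in S}x_i,\qquad\zeta=\frac1k\sum_{i\notin S}x_i.$$

Jensen's inequality gives $\sum_ix_i^p\geqslant k(\xi^p+\lambda\zeta^p)$, so $(\xi,\zeta)\in\Omega$. By Lemma 4, $f_S$ satisfies Assumption 1. The indicator vector of $S$ lies in $\tilde{\mathcal X}$ and has value at least $1-4q$. After all actions are divided by $\sqrt n$, we may take $D=1$, $C=\|c\|=n/k$, and $L=O((n/k)^2)$. These bounds depend only on $p$, $\rho$, and $q$. We continue in the unscaled coordinates.

Draw $S$ uniformly. For a fixed $x\in\mathcal X$, we have $\xi-q\zeta=(1+q)(\xi-\mathbb E\xi)$. Hence (F3) gives

$$\Pr(\xi-q\zeta\geqslant q)\leqslant\mathrm e^{-kq^2}.$$

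Outside this event, $f_S$ agrees near $x$ with the reference function $h(\langle c,\cdot\rangle)$.

Let $M$ bound the number of queries and actions. Run the learner on the reference function with the same random bits, for at most $M$ queries and actions. The points of this run are independent of $S$. So, except on an event $\mathcal E$ of probability at most $M\mathrm e^{-kq^2}$, the two runs coincide and $f_S(x_t)=h(\langle c,x_t\rangle)$ for all $t$. By Lemma 4 (2) and the concavity of $h$, the run on $f_S$ satisfies

$$\sum_{t=1}^Tf_S(x_t)\leqslant\sum_{t=1}^Th(\langle c,x_t\rangle)+T\mathbf 1_{\mathcal E}\leqslant Th(1)+h'(1)\,\mathcal C_T+T\mathbf 1_{\mathcal E}.$$

Taking expectations, we find a set $S$ for which

$$\mathbb E[\mathcal R_T^r]+h'(1)\,\mathbb E[\mathcal C_T]\geqslant T(\eta_0-M\mathrm e^{-kq^2}).$$

Now $0<h'(1)\leqslant1$ and $kq^2\geqslant q^3n/2$. The claim follows for large $k$ with $\eta=\min\{\eta_0/2,\ q^3/4\}$. □

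**Corollary 1** Fix $p\geqslant1$ and $\rho\in(0,1]$, and consider learners that make polynomially many queries in $n$ and $T$. Such a learner can guarantee expected $(1-\mathrm e^{-\rho})$-regret and expected violation at most $o(T)$ on all capped $\ell_p$ balls, uniformly in $n$, if and only if $p\geqslant2$. No larger ratio is possible for any $p$.

**Proof** For $p\geqslant2$, apply Theorem 2. For the negative claims, apply Theorem 3 with $T$ fixed and large, and let $n$ grow. □

**Remark 1** The value $\rho/(1+\rho)$ at $p=1$ is exact, by an adaptation of the comparison in Ref. [10]. Under Assumption 1 alone, let $G=\int_0^1\nabla U(sx)\,\mathrm ds$. Since $sx\preceq sx+(1-s)y$, differentiating $f$ along the segment from $y$ to $x$ gives $\rho(f(y)-f(x))\leqslant\int_0^1\langle\nabla f(sx),y\rangle\,\mathrm ds$. Also, $\theta(y)-\theta(x)\leqslant\langle\nabla\theta(sx),y\rangle$ and $\langle G,x\rangle\leqslant U(x)$. Hence

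$$\rho U(y)-(1+\rho)U(x)\leqslant\langle G,y-x\rangle.$$

The algorithm of Ref. [18] has expected regret and violation $O(\sqrt T)$ for bounded linear rewards and bounded i.i.d. linear constraints with a strictly feasible point, here $0$. Feeding it $\nabla U_t(s_tx_t)$, with independent uniform $s_t\in[0,1]$, gives the same rates at the ratio $\rho/(1+\rho)$.

## 6 Conclusion

We have studied weakly DR-submodular plus concave utilities whose structure is guaranteed only on the action set. On capped $\ell_p$ balls with a budget, the ratio $1-\mathrm e^{-\rho}$ is attainable with polynomially many queries exactly when $p\geqslant2$, both offline and online. Two quantitative questions remain open. With polynomially many queries, our online regret is smaller than $T$ only by a power of $\log T$, and we do not know whether a rate $T^{1-\Omega(1)}$ is possible. For $1<p<2$, the optimal ratio lies in $[\rho/(1+\rho),\ r_p(\rho)]$, and we have not determined it.
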